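# Quadratic Loss Bounds for Training Wide Smooth GNNs over Compressed Features via Dithering and Extrapolation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ma et al. (PVLDB 2024) bound the loss caused by compressing the input features of a GNN by $O(\hat C_L\delta)$, where $\delta$ is the quantization error and $\hat C_L$ depends on the graph and the depth $L$. We replace this linear bound by quadratic ones. Our setting is a wide, fixed-depth GNN with averaging aggregation and a smooth activation, trained near its random initialization on a smooth convex loss. The following rates are for the expected excess loss, up to terms that vanish as the width and the number of steps grow.

When every node averages $D$ neighbors, independent unbiased rounding costs $O(\delta^2/D)$. Subtractive dithering, followed by extrapolation over $q$ forward passes, costs $O(C_L^2\delta^2/d+(\delta^2/D)^q)$. Here $d$ is the feature dimension, and $C_L^2$ can be as small as $D^{-L}$. Both bounds extend to arbitrary graphs, and hold with high probability after adding an explicit fluctuation term.

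For activations such as GELU and SiLU, we prove lower bounds on many disjoint copies of any graph. The first rate cannot be improved at any depth under its assumptions. When $d\le D^{q-L}$, the second is optimal among all node-wise codes with the same number of bits. Smoothness cannot be dropped: for ReLU, the excess loss can be $\Omega(\sqrt\delta)$.

## 1 INTRODUCTION

Node features account for most of the data moved during GNN training on large graphs. F²CGT [14] and its predecessor BiFeat [15] therefore store them in quantized form. Their justification is that aggregation averages rounding errors away. Theorem 3.3 of [14] expresses this as an excess loss of $O(\hat C_L\delta)$ for a sufficiently wide $L$-layer GNN.

This leaves three questions. Is the dependence on $\delta$ really linear? Does every layer reduce the loss caused by rounding? And what is the smallest excess loss that a given number of bits allows?

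We answer them for wide GNNs with smooth activations. Table 1 shows the case where every node averages $D$ neighbors. There $C_L$ is the factor by which $L$ rounds of linear averaging shrink independent noise, and $D^{-L}\le C_L^2\le D^{-1}$.

**Table 1: Excess loss, omitting optimization and width terms. The new rates are in expectation, with constants depending on $L$, $q$, the activation and the training radius. The lower bounds are for the activations and learners of Section 5.**

| Method | Upper bound | Lower bound |
|---|---|---|
| Independent rounding [14] | $O(\hat C_L\delta)$ | none given |
| Independent unbiased rounding, training unchanged | $O(\delta^2/D)$ | $\Omega(\delta^2/D)$ in the worst case, at every depth |
| Dithering and extrapolation, $d\le D^{q-L}$ | $O(C_L^2\delta^2/d)$ | $\Omega(C_L^2\delta^2/d)$ for every node-wise code |

Our contributions are the following.

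- **A quadratic bound for unchanged training** (Theorem 3.4(a)). It holds on every graph, for full-batch and mini-batch gradient descent, at a width independent of the number of nodes.
- **A bound that benefits from every layer** (Theorem 3.4(b)). Changing the quantizer and the forward pass gives $(C_L\delta)^2/d$ plus a remainder of order $\delta^{2q}$. No extra feature bits are stored.
- **Lower bounds for copies of every graph** (Theorem 5.1). They match the first bound, and they match the second whenever its leading term dominates.
- **A limit on the activation** (Proposition 5.5). In the same model with ReLU, even a linear bound fails.

## 2 BACKGROUND AND MOTIVATION

### 2.1 GNN Training

**Graph.** A graph on $N$ nodes is given by a nonnegative matrix $P$ whose rows sum to one. Self-loops are allowed. The feature matrix $X\in\mathbb R^{N\times d}$ has rows with $|x_j|\le1$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_r$ for the $\ell_r$ norm, and $\|\cdot\|$ for the operator norm. The loss is evaluated on a set of seed nodes, and $\mu$ is the uniform distribution on that set.

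**Model.** Starting from $h_j^0=x_j$, a GNN of width $m$ computes
$$z_j^l=\sum_kP_{jk}h_k^{l-1},\qquad g_j^l=W^lz_j^l,\qquad h_j^l=m^{-1/2}\sigma(g_j^l),\qquad l=1,\dots,L.$$
Its raw output is $\mathrm{net}_i(W,X)=\langle a,h_i^L\rangle$, where $W=(W^1,\dots,W^L,a)$. The initialization $W_0$ has independent $N(0,1)$ entries. As in [3], we center the output:
$$f_i(W,X)=\mathrm{net}_i(W,X)-\mathrm{net}_i(W_0,X),\qquad \mathrm{Loss}(W,X)=\sum_i\mu_i\,\ell_i(f_i(W,X)).$$

**Training.** Following Gao et al. [7], on whose framework [14] builds, we train inside the ball $\mathcal W=\{W:|W-W_0|\le R\}$ for a constant $R\ge1$. The benchmark $W_*$ minimizes the uncompressed loss $\mathrm{Loss}(\cdot,X)$ over $\mathcal W$.

Projected gradient descent produces $W_0,\dots,W_{T-1}$ with step size $T^{-1/2}$. Each step uses either all seeds or a mini-batch drawn independently from $\mu$. All layers are trained.

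### 2.2 The Existing Guarantee

Let $X'$ denote the decoded features. For independent rounding errors of norm at most $\delta$ and a smooth convex loss, Theorem 3.3 of [14] states that, with high probability,
$$\min_t\mathrm{Loss}(W_t,X')-\mathrm{Loss}(W_*,X)\le O(\hat C_L\delta).$$
Its main text specifies neither the activation nor a formula for $\hat C_L$. In [15], the factor is described as decreasing with the size of the $L$-hop neighborhood. We take $C_L$, defined in Section 3.3, as its natural meaning. Our improvement in the power of $\delta$ does not depend on this reading.

### 2.3 Goals and Challenges

Our goal is the correct order of the excess loss as a function of the graph and the number of bits. There are two obstacles. First, an activation converts zero-mean noise into bias, which later layers need not cancel. Second, $W_*$ depends on $W_0$, so our estimates must hold for all directions in $\mathcal W$ at once, without factors of $m$, $d$ or $N$.

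## 3 FEATURE COMPRESSION WITH BIAS CORRECTION

### 3.1 Design Rationale

After one aggregation over $D$ neighbors, the rounding error has mean square at most $\delta^2/D$. The first activation turns this into a bias of the same order. If that bias is similar across nodes, further averaging preserves it.

Under stochastic rounding the bias cannot be corrected, because the decoder cannot tell how much noise was added. Under subtractive dithering the noise has a known law. The decoder can then add more noise of the same kind, observe its effect, and extrapolate back to zero noise.

### 3.2 Feature Compression Methods

Each node has its own error level $\delta_j\in(0,1]$, so two-level schemes as in [14] are included. Put $\rho_j=\delta_j/\sqrt d$. The grid of node $j$ consists of the odd multiples of $\rho_j$.

We call $X$ *cube-valued* if its entries lie in $[-d^{-1/2},d^{-1/2}]$. For such features and $\delta_j=1/(2^{b_j}-1)$, both quantizers below use $b_j$ bits per coordinate.

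**3.2.1 Stochastic rounding.** Each coordinate is independently rounded to one of its two adjacent grid points, with probabilities that preserve its mean. The decoder sees only the result.

**3.2.2 Subtractive dithering [8, 19].** For each coordinate $x$ of node $j$, the encoder and decoder share an independent $\zeta$, uniform on $[-\rho_j,\rho_j]$. The encoder stores the grid point nearest to $x+\zeta$, and the decoder subtracts $\zeta$.

Since $x+\zeta$ is uniform over one period of the grid, the error is uniform on $[-\rho_j,\rho_j]$, whatever $x$ is. Shared randomness is not counted as storage.

**3.2.3 Extrapolation.** Write $U_1=X'-X$. Under dithering, the decoder can draw independent copies $U_2,\dots,U_q$ of $U_1$. It does so once, before training, and sets $X^{(r)}=X'+U_2+\dots+U_r$. The prediction and its loss are
$$f_i^{[q]}(W)=\sum_{r=1}^q(-1)^{r-1}\binom qr f_i(W,X^{(r)}),\qquad \mathrm{Loss}_q(W,X')=\sum_i\mu_i\,\ell_i(f_i^{[q]}(W)).$$
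The case $q=1$ is ordinary training on $X'$. For $q=2$, the prediction is $2f_i(W,X')-f_i(W,X'+U_2)$. This combination is the iterated bootstrap correction [9, 12], a relative of simulation extrapolation [4].

### 3.3 Theoretical Accuracy Analysis

The features and labels are fixed. The quantization, the initialization and the mini-batches are mutually independent. Constants $c,C>0$ depend only on $L,q,R$ and $\sigma$.

**Assumption 3.1 (Errors).** *The errors $x_j'-x_j$ are independent across nodes, have mean zero, and have norm at most $\delta_j$.*

*Remark.* We make explicit the zero mean that cancellation requires. Unlike [14], we do not need independence across coordinates.

**Assumption 3.2 (Loss).** *Each $\ell_i$ is convex, $\ell_i'$ is 1-Lipschitz, and $|\ell_i'(0)|\le1$.*

*Remark.* This covers the logistic loss, and the square loss $\frac12(t-y_i)^2$ with $|y_i|\le1$.

**Assumption 3.3 (Activation).** *The derivatives of $\sigma$ of orders $1,\dots,2q+1$ are continuous and bounded.*

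*Remark.* GELU, SiLU, softplus and tanh satisfy this for every $q$.

Let $A=P^L$ and $s_j^2=\sum_kP_{jk}^2\delta_k^2$. The graph enters through three quantities:
$$V=\sum_{i,j}\mu_iA_{ij}^2\delta_j^2,\qquad B_q=\sum_j(\mu P^{L-1})_j\,s_j^{2q},\qquad Z^2=\sum_j(\mu A)_j^2\delta_j^2.$$
They measure the variance of a prediction, its bias, and the fluctuation of the average loss. Jensen's inequality gives $Z^2\le V\le B_1$.

If all $\delta_j$ equal $\delta$, then $V=C_L^2\delta^2$, where $C_L^2=\sum_{i,j}\mu_iA_{ij}^2$. Finally, put $\omega=\sqrt{\log(2m)/m}$.

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold and let $m\ge d^2$. Consider either*

*(a) $q=1$ with any quantizer satisfying Assumption 3.1, and set $\theta=1$; or*

*(b) any $q\ge1$ with subtractive dithering, and set $\theta=1/d$.*

*Run projected gradient descent on $\mathrm{Loss}_q$, and let*
$$\mathcal E=\frac1T\sum_{t<T}\mathrm{Loss}_q(W_t,X')-\mathrm{Loss}(W_*,X).$$
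*Then*
$$\mathbb E\,\mathcal E\le C\big(\theta V+B_q+T^{-1/2}+\omega\big).$$
*For every $p\in(0,1/2]$, with probability at least $1-p$,*
$$\mathcal E\le C\log^C(2/p)\,\big(\theta V+B_q+\sqrt\theta\,Z+T^{-1/2}+\omega\big).$$

*Remark.* The same bounds hold for the best iterate. The term $Z$ is linear in the error but small on large graphs. For example, if $P$ is doubly stochastic and there are $n_s$ seeds, then $Z\le\max_j\delta_j/\sqrt{n_s}$.

**Corollary 3.5.** *In Theorem 3.4, let all $\delta_j=\delta$, and omit the terms $T^{-1/2}+\omega$.*

1. *If each row of $P$ has $D$ entries equal to $1/D$, then case (a) gives $\mathbb E\,\mathcal E\le C\delta^2/D$.*
2. *If also $d\le D^{q-L}$, then case (b) gives $\mathbb E\,\mathcal E\le C\,(C_L\delta)^2/d$. This includes one-bit quantization of cube-valued features.*
3. *On any graph, the bound in item 2 holds with $q=2$ whenever $\delta^2\le C_L^2/d$.*

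*Proof.* In items 1 and 2, $B_q=(\delta^2/D)^q$. Each row of $A$ has at most $D^L$ nonzero entries, so $C_L^2\ge D^{-L}$. Hence $B_q\le V/d$ when $d\le D^{q-L}$. In item 3, $B_2\le\delta^4\le V/d$. ∎

Thus, under item 2 or 3, an expected excess loss of $\epsilon$ allows $\delta$ of order $\sqrt{\epsilon d}/C_L$. The theorem of [14] asks for $\delta\le\epsilon/\hat C_L$.

## 4 PROOF OF THE UPPER BOUND

### 4.1 Moment Bounds

Write $H\preceq s$ if $(\mathbb E|H|^k)^{1/k}\le Ck^Cs$ for all $k\ge2$. We use four rules. In sums, the constants are uniform over the index.

- **(M1)** By Hölder's and Minkowski's inequalities, $\preceq$ is preserved by a bounded number of products and by conditional expectation. If $H_j\preceq s_j$, then $\sum H_j\preceq\sum s_j$ and $(\sum H_j^2)^{1/2}\preceq(\sum s_j^2)^{1/2}$.
- **(M2)** If $H$ is conditionally centered Gaussian, then $H\preceq s$ exactly when its conditional standard deviation is $\preceq s$.
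- **(M3)** For Hilbert-space martingale differences $D_j$, Burkholder's inequality [2] bounds the $L^k$ norm of $|\sum D_j|$ by $k-1$ times that of $(\sum|D_j|^2)^{1/2}$. So $|D_j|\preceq s_j$ implies $|\sum D_j|\preceq(\sum s_j^2)^{1/2}$.
- **(M4)** If $H\preceq s$, then $|H|\le C\log^C(2/p)\,s$ with probability at least $1-p$. This is Markov's inequality with $k=2+\log(1/p)$.

### 4.2 Sensitivity of the Network

Fix a node $i$ and a deterministic feature matrix $Y$ whose rows have norm at most $q+1$. The bounds below are uniform in $Y$, so they also apply to random $Y$ independent of $W_0$. Put
$$\Phi_i(Y)=\nabla_Wf_i(W_0,Y),\qquad Q_j^l=(P^{L-l})_{ij}.$$

The first lemma is a graph version of the near-linearity of wide networks, proved by the method of [13].

**Lemma 4.1.** *We have*
$$\Gamma_i(Y):=\sup_{W\in\mathcal W}|\nabla_Wf_i(W,Y)|\preceq1,\qquad \Lambda_i(Y):=\sup_{W\in\mathcal W}|\nabla_Wf_i(W,Y)-\Phi_i(Y)|\preceq\omega.$$

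*Proof.* Let $M=1+R+m^{-1/2}\max_l\|W_0^l\|$, and let $K$ denote a quantity bounded by $CM^C$. Since $m\ge d$, the standard norm bound for Gaussian matrices [20] gives $K\preceq1$. Also $|a_0|\preceq\sqrt m$.

On $\mathcal W$ we have $\|W^l\|\le M\sqrt m$. For a unit parameter direction $\Delta$, we have $\partial_\Delta g_j^l=\Delta^lz_j^l+W^l\partial_\Delta z_j^l$. Induction on $l$ gives, throughout $\mathcal W$,
$$|z_j^l|,|h_j^l|\le K,\qquad|\partial_\Delta g_j^l|\le K,\qquad|\partial_\Delta z_j^l|,|\partial_\Delta h_j^l|\le K/\sqrt m.\tag{1}$$
This proves $\Gamma_i\preceq1$.

Let $u_j^l=\partial\,\mathrm{net}_i/\partial h_j^l=(\partial h_i^L/\partial h_j^l)^\top a$. The Jacobian here has norm at most $KQ_j^l$ and does not depend on $a$. At $W_0$, given the weight matrices, each coordinate of $u_j^l$ is therefore centered Gaussian with standard deviation at most $KQ_j^l$. Hence, at $W_0$,
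$$|u_j^l|\preceq m^{1/2}Q_j^l,\qquad|u_j^l|_4\preceq m^{1/4}Q_j^l,\qquad|u_j^l|_\infty\preceq\sqrt{\log 2m}\;Q_j^l.\tag{2}$$

Put $\bar u_j^l=\sigma'(g_j^l)\circ u_j^l$, where $\circ$ is the entrywise product. Backpropagation gives
$$u_j^{l-1}=m^{-1/2}\sum_kP_{kj}(W^l)^\top\bar u_k^l,\qquad\nabla_{W^l}f_i=m^{-1/2}\sum_j\bar u_j^l(z_j^l)^\top,\qquad\nabla_af_i=h_i^L.$$
Let $[\cdot]$ denote the largest norm of the change in a quantity between $W_0$ and a point of $\mathcal W$. By (1), $[g_j^l]\preceq1$ and $[z_j^l],[h_j^l]\preceq m^{-1/2}$. Moreover, $[u_j^L]\le RQ_j^L$ and
$$[\bar u_j^l]\le C[u_j^l]+C[g_j^l]\,|u_j^l(W_0)|_\infty,$$
$$[u_j^{l-1}]\le\sum_kP_{kj}\big(M[\bar u_k^l]+Rm^{-1/2}|\bar u_k^l(W_0)|\big).$$
Since $\sum_kQ_k^lP_{kj}=Q_j^{l-1}$, downward induction with (2) gives $[\bar u_j^l]\preceq\sqrt{\log2m}\,Q_j^l$. Substituting into the gradient formulas and using $\sum_jQ_j^l=1$ gives $\Lambda_i\preceq\omega$. ∎

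The next lemma bounds the influence of one node in operator norm. This is the source of the factor $1/d$.

**Lemma 4.2.** *For every node $j$, $\|\partial\Phi_i(Y)/\partial y_j\|\preceq A_{ij}$.*

*Proof.* Let a dot denote the derivative at $W_0$ when row $y_j$ moves in a unit direction $v$. Then $\dot z_k^l=Ev$ for a matrix $E$ with $d$ columns that depends only on layers below $l$. Its norm is at most $K(P^l)_{kj}$. Similarly, $|\dot h_i^L|\le KA_{ij}$.

Given the lower layers, choose a $d$-dimensional subspace containing the range of $E$. The restriction of $W_0^l$ to it is a standard Gaussian $m\times d$ matrix $G$. Chevet's inequality [20] gives
$$\mathbb E\|G\|_{2\to4}\le C(m^{1/4}+\sqrt d).$$
This norm is 1-Lipschitz in $G$, and $m\ge d^2$. Gaussian concentration therefore gives $\|G\|_{2\to4}\preceq m^{1/4}$, so
$$\sup_{|v|=1}|\dot g_k^l|_4\preceq m^{1/4}(P^l)_{kj}.\tag{3}$$

For a unit parameter direction $\Delta$, differentiating and unrolling the layers gives
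$$\langle\Delta,\dot\Phi_i\rangle=\langle\Delta^a,\dot h_i^L\rangle+m^{-1/2}\sum_{l,k}\Big\langle u_k^l,\ \sigma''(g_k^l)\circ\partial_\Delta g_k^l\circ\dot g_k^l+\sigma'(g_k^l)\circ(\Delta^l\dot z_k^l)\Big\rangle.$$
By Hölder's inequality, the $(l,k)$ term is at most
$$Cm^{-1/2}\big(|u_k^l|_4\,|\dot g_k^l|_4\,|\partial_\Delta g_k^l|+|u_k^l|\,|\dot z_k^l|\big).$$
By (1)–(3), its supremum over $\Delta$ and $v$ is $\preceq Q_k^l(P^l)_{kj}$. For each $l$, these bounds sum over $k$ to $A_{ij}$. ∎

Higher derivatives depend on a perturbation only through its first aggregation.

**Lemma 4.3.** *Let $E_1,\dots,E_{2q}\in\mathbb R^{N\times d}$ be deterministic, and put $v_j=\max_r|(PE_r)_j|$. Then*
$$|\partial_{E_1}\cdots\partial_{E_{2q}}\Phi_i(Y)|\preceq\sum_j(P^{L-1})_{ij}\,v_j^{2q}.$$

*Proof.* Let $\Xi$ be an independent copy of $W_0$. Evaluate the network at weights $W_0+t_0\Xi$ and features $Y+\sum_{r\ge1}t_rE_r$. For $I\subseteq\{0,\dots,2q\}$, let $\partial_I$ be the mixed derivative in $(t_r)_{r\in I}$ at $t=0$. Put $n_I=|I\setminus\{0\}|$ and
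$$\nu_k^l=\Big(\sum_j(P^{l-1})_{kj}v_j^{2q}\Big)^{1/(2q)}.$$
We show by induction on $l$ that, for all $I$ and $k$,
$$|\partial_Iz_k^l|\preceq(\nu_k^l)^{n_I},\qquad|\partial_Ih_k^l|\preceq(\nu_k^l)^{n_I},\tag{4}$$
where $0^0=1$. The bound on $z^1$ holds because $z^1$ is affine in $t$ and independent of $t_0$.

Assume the bound on $z^l$. We have
$$\partial_Ig_k^l=W_0^l\,\partial_Iz_k^l+\mathbf 1_{\{0\in I\}}\,\Xi^l\,\partial_{I\setminus\{0\}}z_k^l.$$
Given the lower layers of $W_0$ and $\Xi$, each coordinate is centered Gaussian. By (M2), it is $\preceq(\nu_k^l)^{n_I}$.

For nonempty $I$, the chain rule writes each coordinate of $\partial_I\sigma(g_k^l)$ as a sum over the partitions of $I$. Each term is a bounded derivative of $\sigma$ times a product of coordinates of $\partial_{I'}g_k^l$, one for each block $I'$. The exponents $n_{I'}$ add up to $n_I$, so the coordinate is $\preceq(\nu_k^l)^{n_I}$. For empty $I$, use $|\sigma(t)|\le C(1+|t|)$. Taking the root mean square over the $m$ coordinates gives the bound on $h^l$.

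Since $n_I\le2q$, Jensen's inequality gives
$$\sum_jP_{kj}(\nu_j^l)^{n_I}\le(\nu_k^{l+1})^{n_I}.$$
This gives the bound on $z^{l+1}$ and proves (4).

The same Gaussian argument for the output layer gives $\partial_{\{0,\dots,2q\}}\mathrm{net}_i\preceq(\nu_i^L)^{2q}$. This derivative equals $\langle\Xi,\partial_{E_1}\cdots\partial_{E_{2q}}\Phi_i(Y)\rangle$. Given $W_0$, it is centered Gaussian, and its standard deviation is the norm in the statement. Apply (M2). ∎

### 4.3 Concentration and Optimization

Let $U=(U_1,\dots,U_q)$, and let $\mathbb E_U$ denote expectation over $U$ with $W_0$ fixed.

**Lemma 4.4.** *Let $H(W_0,U)$ be continuously differentiable in $U$. Suppose that the gradient in row $j$ of each $U_r$ has norm $\preceq w_j$, uniformly over deterministic $U$ whose rows indexed by $k$ have norm at most $\delta_k$. Then*
$$H-\mathbb E_UH\preceq\Big(\theta\sum_jw_j^2\delta_j^2\Big)^{1/2}.$$

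*Proof.* In case (a), reveal $W_0$ and then the rows of $U_1$ one at a time. The $j$th martingale difference is a conditional expectation of $H-H^{(j)}$, where $H^{(j)}$ has row $j$ resampled. Integrating the gradient between the two rows gives $H-H^{(j)}\preceq w_j\delta_j$. Apply (M3).

In case (b), each entry of row $j$ is a $\rho_j$-Lipschitz smooth function of an independent standard Gaussian, obtained from the normal distribution function. For a function $H$ of a standard Gaussian vector, the Maurey–Pisier inequality [18] states that
$$\mathbb E|H-\mathbb EH|^k\le(C\sqrt k)^k\,\mathbb E|\nabla H|^k.$$
Apply it with $W_0$ fixed, and then average over $W_0$. By (M1), the gradient in the Gaussian variables has norm $\preceq(\sum_jw_j^2\rho_j^2)^{1/2}$. ∎

The optimization step follows the online-learning argument of [7].

**Lemma 4.5.** *Let $W^\circ\in\mathcal W$ be a function of $W_0$, the data and $U$. Then*
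$$\frac1T\sum_{t<T}\mathrm{Loss}_q(W_t,X')-\mathrm{Loss}_q(W^\circ,X')\le H\quad\text{for some }H\preceq T^{-1/2}+\omega.$$

*Proof.* Put $\tilde\Gamma_i=\sum_r\binom qr\Gamma_i(X^{(r)})\preceq1$ and $\tilde\Lambda_i=\sum_r\binom qr\Lambda_i(X^{(r)})\preceq\omega$. On $\mathcal W$, we have $|\ell_i'(f_i^{[q]})|\le1+R\tilde\Gamma_i$. The first-order Taylor error of $f_i^{[q]}$ between two points of $\mathcal W$ is at most $4R\tilde\Lambda_i$. Convexity of $\ell_i$ gives
$$\mathrm{Loss}_q(W_t,X')-\mathrm{Loss}_q(W^\circ,X')\le\langle\nabla\mathrm{Loss}_q(W_t,X'),W_t-W^\circ\rangle+4R\sum_i\mu_i\tilde\Lambda_i(1+R\tilde\Gamma_i).$$
The last sum is $\preceq\omega$.

Let $G_t$ be the gradient used in step $t$. Its norm is at most the batch average of $\tilde\Gamma_i(1+R\tilde\Gamma_i)$, so $|G_t|\preceq1$. With $\eta=T^{-1/2}$, nonexpansiveness of the projection gives
$$2\eta\langle G_t,W_t-W^\circ\rangle\le|W_t-W^\circ|^2-|W_{t+1}-W^\circ|^2+\eta^2|G_t|^2.$$
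Telescoping bounds $\sum_t\langle G_t,W_t-W^\circ\rangle$ by a variable that is $\preceq\sqrt T$. The terms $\langle\nabla\mathrm{Loss}_q(W_t,X')-G_t,W_t-W^\circ\rangle$ are martingale differences, each $\preceq1$. By (M3), their sum is also $\preceq\sqrt T$. ∎

### 4.4 Proof of Theorem 3.4

**Linearization.** Let $\Delta=W_*-W_0$. It has norm at most $R$ and is independent of $U$. Define
$$\tilde\Phi_i=\sum_{r=1}^q(-1)^{r-1}\binom qr\Phi_i(X^{(r)}),\qquad F_i=\langle\Delta,\Phi_i(X)\rangle,\qquad\tilde F_i=\langle\Delta,\tilde\Phi_i\rangle,$$
and put $\mathcal L=\sum_i\mu_i\ell_i(F_i)$ and $\tilde{\mathcal L}=\sum_i\mu_i\ell_i(\tilde F_i)$. Since $f_i(W_0,\cdot)=0$, Lemma 4.1 gives $F_i,\tilde F_i\preceq1$ and
$$\mathrm{Loss}(W_*,X)-\mathcal L\preceq\omega,\qquad\mathrm{Loss}_q(W_*,X')-\tilde{\mathcal L}\preceq\omega.\tag{5}$$

**Bias.** Let $\mathcal T\Psi(Y)=\mathbb E_U\Psi(Y+U_1)$. Then $\mathbb E_U\Phi_i(X^{(r)})=\mathcal T^r\Phi_i(X)$, so the binomial theorem gives
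$$\mathbb E_U\tilde\Phi_i-\Phi_i(X)=-(\mathrm{Id}-\mathcal T)^q\Phi_i(X).$$
Because $U_1$ has mean zero, Taylor's formula gives
$$(\mathcal T-\mathrm{Id})\Psi(Y)=\mathbb E_U\int_0^1(1-t)\,\partial_{U_1}^2\Psi(Y+tU_1)\,dt.$$
Applying this $q$ times,
$$\beta_i:=|\mathbb E_U\tilde\Phi_i-\Phi_i(X)|\le\mathbb E_U\int_{[0,1]^q}\Big|\partial_{U_1}^2\cdots\partial_{U_q}^2\Phi_i\Big(X+\sum_rt_rU_r\Big)\Big|\,dt.$$
Each $(PU_r)_j$ is a sum of independent centered vectors with norms at most $P_{jk}\delta_k$. By (M3), $\mathbb E\max_r|(PU_r)_j|^{2q}\le Cs_j^{2q}$. Lemma 4.3 and Minkowski's inequality now give
$$\beta_i\preceq\sum_j(P^{L-1})_{ij}s_j^{2q}.\tag{6}$$
The right side is at most one, so it also bounds $\beta_i^2$ in the sense of $\preceq$.

**Variance and fluctuation.** By Lemma 4.2, Lemma 4.4 applies to $\tilde F_i$ with $w_j=A_{ij}$. Since $\ell_i'(\tilde F_i)\preceq1$, it also applies to $\tilde{\mathcal L}$ with $w_j=(\mu A)_j$. Thus
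$$\mathrm{Var}_U(\tilde F_i)\preceq\theta\sum_jA_{ij}^2\delta_j^2,\qquad\tilde{\mathcal L}-\mathbb E_U\tilde{\mathcal L}\preceq\sqrt\theta\,Z.\tag{7}$$

**Conclusion.** Smoothness of the loss gives
$$\mathbb E_U\tilde{\mathcal L}-\mathcal L\le\sum_i\mu_i\Big((1+|F_i|)R\beta_i+\tfrac12R^2\beta_i^2+\tfrac12\mathrm{Var}_U(\tilde F_i)\Big).$$
By (6) and (7), the right side is $\preceq B_q+\theta V$. Together with (5) and Lemma 4.5 for $W^\circ=W_*$, this shows that
$$\mathcal E\le H+(\tilde{\mathcal L}-\mathbb E_U\tilde{\mathcal L})\quad\text{for some }H\preceq\theta V+B_q+T^{-1/2}+\omega.$$
The second term has mean zero, which proves the bound in expectation. The probability bound follows from (7) and (M4). ∎

## 5 LOWER BOUNDS

### 5.1 Setup and Statements

**Activations.** Call $\sigma$ a *rectifier* if $\sigma(0)=0$ and, for some $c>0$ and all $t$,
$$\sigma(t)-\sigma(-t)=t,\qquad\sigma(t)+\sigma(-t)\ge c\min(t^2,1).$$
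GELU, SiLU and the shifted softplus $\log(1+e^t)-\log2$ are rectifiers.

**Graphs.** Fix any graph, seed set and levels $\delta_j=1/(2^{b_j}-1)$ with integers $b_j\ge1$. Take $n$ disjoint copies. This leaves $V$ and $B_q$ unchanged and divides $Z$ by $\sqrt n$.

**Codes.** A *node-wise code* stores $b_jd$ bits for node $j$. These bits are an arbitrary function of $x_j$ and of shared randomness independent of the data. The function may depend on the graph. This includes vector quantization with codebooks fixed in advance.

**Learners.** A *learner* sees the graph, $W_0$, all codes and the shared randomness. It reads at most $\tau$ labels, possibly adaptively, and outputs a prediction for every seed. It need not be a GNN. Its excess loss is its average loss minus $\mathrm{Loss}(W_*,X)$. Our algorithm with batch size one, returning a uniformly random iterate, is a learner with $\tau=T$.

**Theorem 5.1.** *Let $\sigma$ be a rectifier satisfying Assumption 3.3, and let $m\ge d^2$. In each part there is a distribution of cube-valued features and labels with the stated property.*

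*(a) Stochastic rounding satisfies Assumption 3.1, and every learner using it has expected excess logistic loss at least*
$$cB_1-\tau/n-Cm^{-1/2}.$$

*(b) For every node-wise code, every learner has expected excess square loss at least*
$$\frac{4^{-L}}{4\pi e}\cdot\frac Vd-\tau/n-C/m.$$

The restriction on reading labels can be removed for the training methods of Theorem 3.4.

**Corollary 5.2.** *Use stochastic rounding with $q=1$ in part (a), and dithering with any fixed $q$ in part (b). Then the same leading terms, minus $C(n^{-1/3}+\omega)$, are lower bounds on*
$$\mathbb E\Big[\min_{W\in\mathcal W}\mathrm{Loss}_q(W,X')-\mathrm{Loss}(W_*,X)\Big].$$

*Proof.* Run our algorithm with batch size one and $T=\lceil n^{2/3}\rceil$. Apply Theorem 5.1 to it, and apply Lemma 4.5 with $W^\circ$ equal to the minimizer. ∎

*Remark.* Let $m,T,n\to\infty$ with $T/n\to0$. The optimal worst-case excess loss under Assumption 3.1 is then $\Theta(B_1)$. The optimum over all node-wise codes is $\Theta(V/d)$ whenever $B_q\le V/d$, as in items 2 and 3 of Corollary 3.5.

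In particular, on a $D$-neighbor graph, no bound of order $\delta D^{-L/2}$ can follow from Assumption 3.1 alone when $L\ge3$. For fixed $\delta$ and large $D$, it would be smaller than $\delta^2/D$.

### 5.2 Two Lemmas

The first lemma shows that $\mathcal W$ contains networks whose upper layers act linearly.

**Lemma 5.3.** *Under the hypotheses of Theorem 5.1, fix $X$, a layer $0\le l\le L$ and a deterministic unit vector $\xi$. Evaluate the hidden states at $W_0$. There is $W\in\mathcal W$ such that, for every $i$,*
$$f_i(W,X)-2^{l-L}\sum_j(P^{L-l})_{ij}\langle\xi,h_j^l\rangle\preceq m^{-1/2}.$$

*Proof.* Put $\xi^l=\xi$ and $\xi^k=m^{-1/2}W_0^k\xi^{k-1}$ for $k>l$. Each step multiplies the squared norm by an independent $\chi_m^2/m$ variable. Hence $|\xi^k|-1\preceq m^{-1/2}$.

If $w_r$ are the rows of $W_0^k$, then
$$\langle\xi^k,h_i^k\rangle=\frac1m\sum_r\langle w_r,\xi^{k-1}\rangle\,\sigma(\langle w_r,z_i^k\rangle).$$
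Given the lower layers, the summands are independent. The symmetry $w_r\mapsto-w_r$ and the identity $\sigma(t)-\sigma(-t)=t$ show that each has mean $\frac12\langle\xi^{k-1},z_i^k\rangle$. Each summand is $\preceq1$, so (M3) gives
$$\langle\xi^k,h_i^k\rangle-\tfrac12\sum_jP_{ij}\langle\xi^{k-1},h_j^{k-1}\rangle\preceq m^{-1/2}.$$
Iterate this over $k$. Then take $a=a_0+\xi^L/|\xi^L|$ and leave the matrices unchanged, so that $f_i(W,X)=\langle\xi^L,h_i^L\rangle/|\xi^L|$. ∎

**Lemma 5.4.** *Suppose the loss is nonnegative. Let $\mathcal G$ contain everything the learner sees except the labels, and suppose the labels of different copies are independent given $\mathcal G$. Let $r_k\le1$ be the Bayes risk of copy $k$ given $\mathcal G$. Then the learner's expected loss is at least $\frac1n\sum_k\mathbb Er_k-\tau/n$.*

*Proof.* Let $I_k$ indicate that the learner reads no label in copy $k$. Replacing the labels of that copy by a fixed value does not change $I_k$. It also does not change the predictions when $I_k=1$. So the expected loss on copy $k$ is at least
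$$\mathbb E[I_kr_k]\ge\mathbb Er_k-\mathbb E(1-I_k).$$
Finally, $\sum_k(1-I_k)\le\tau$. ∎

### 5.3 Proof of Theorem 5.1

**Part (a).** Give each copy an independent uniform label $y\in\{-1,1\}$, shared by its seeds. If $y=-1$, set all its features to zero. If $y=1$, let the coordinates of each $x_j$ be independent uniform elements of $\{-\rho_j,\rho_j\}$.

The errors of stochastic rounding have norm at most $\delta_j$. Under either label, the rounded coordinates are independent and uniform on $\{-\rho_j,\rho_j\}$. They are therefore independent of the labels. By Lemma 5.4, the expected logistic loss is at least $\log2-\tau/n$.

For the benchmark, let $\psi(t)=\mathbb E\sigma(t\gamma)$ with $\gamma\sim N(0,1)$. The rectifier conditions give $\psi(0)=0$ and $ct^2\le\psi(t)\le C$ on $[0,1]$. For $\xi=m^{-1/2}(1,\dots,1)$, rule (M3) gives
$$\langle\xi,h_j^1\rangle-\psi(|(PX)_j|)\preceq m^{-1/2}.$$
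By Lemma 5.3 with $l=1$, some $W\in\mathcal W$ approximates
$$F_i=2^{1-L}\sum_j(P^{L-1})_{ij}\,\psi(|(PX)_j|)$$
with error $\preceq m^{-1/2}$.

On a negative copy, $F_i=0$. On a positive copy, $\mathbb E|(PX)_j|^2=s_j^2$, so the average of $\mathbb EF_i$ over its seeds is at least $cB_1$. The logistic loss is 1-Lipschitz, and $\log(1+e^{-F})\le\log2-cF$ on $[0,C]$. Hence
$$\mathbb E\,\mathrm{Loss}(W_*,X)\le\log2-cB_1+Cm^{-1/2}.$$
Subtracting proves part (a).

**Part (b).** Let all features be independent and uniform on the cube. Choose a coordinate $J$ uniformly from $\{1,\dots,d\}$ and reveal it to the learner, but not to the encoders. Set $y_i=2^{-L}(AX)_{iJ}$. Lemma 5.3, with $l=0$ and the $J$th basis vector, gives $\mathbb E\,\mathrm{Loss}(W_*,X)\le C/m$.

Let $\mathcal G$ consist of the codes, the shared randomness, $W_0$ and $J$. Given $\mathcal G$, the features of different nodes remain independent. The Bayes risk of a copy is therefore
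$$r=\frac{4^{-L}}2\sum_{i,j}\mu_iA_{ij}^2\,\mathrm{Var}(x_{jJ}\mid\mathcal G)\le1.$$
Averaging over $J$ gives
$$\mathbb E\,\mathrm{Var}(x_{jJ}\mid\mathcal G)=\varepsilon_j:=d^{-1}\,\mathbb E|x_j-\mathbb E[x_j\mid\mathcal G]|^2.$$

We apply Shannon's lower bound [5]. The differential entropy of $x_j$ is $d\log(2/\sqrt d)$, and its code reduces this by at most $b_jd\log2$. Gaussians maximize entropy at a given mean square, so
$$d\log(2/\sqrt d)-b_jd\log2\le\tfrac d2\log(2\pi e\,\varepsilon_j).$$
Since $\delta_j\le2^{1-b_j}$, this yields
$$\varepsilon_j\ge\frac{2\cdot4^{-b_j}}{\pi ed}\ge\frac{\delta_j^2}{2\pi ed}.$$
Thus $\mathbb Er\ge4^{-L}V/(4\pi ed)$, and Lemma 5.4 completes the proof. ∎

### 5.4 The Role of Smoothness

**Proposition 5.5.** *Let $\sigma$ be ReLU, with $L=1$, $P=\mathrm{Id}$, $d=2$ and $R=1$. For every $\delta\in(0,1/2]$, there are random data and a quantizer satisfying Assumption 3.1 at level $\delta$ with the following property. For the logistic loss, with probability tending to one as $N,m\to\infty$,*
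$$\inf_W\mathrm{Loss}(W,X')-\mathrm{Loss}(W_*,X)\ge c\sqrt\delta,$$
*where the infimum is over all weights.*

*Proof.* Every node is a seed with an independent uniform label. Negative nodes have feature $x^0=(1/2,0)$. Positive nodes have feature $x^\pm=(1/2,\pm\delta)$, with a uniform sign.

Keep the first coordinate and stochastically round the second to $\pm\delta$. The decoded features take two values and are independent of the labels. By the law of large numbers, the smallest loss of any function of them tends to $\log2$.

For a row $w=(w_1,w_2)$ of $W_0^1$, define
$$\chi(w)=\mathrm{sign}(w_1)\,\mathbf 1_{\{|w_1|<\delta|w_2|\}},\qquad\alpha=\mathbb E\chi^2=\tfrac2\pi\arctan\delta.$$
Subtract $a_{0,r}\chi/(2\sqrt{\alpha m})$ from the first entry of row $r$, with $\chi$ evaluated at that row. The squared norm of this change tends to $1/4$, so the new weights lie in $\mathcal W$ with probability tending to one.

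At $x\in\{x^0,x^+,x^-\}$, the output is an average of $m$ independent terms, each bounded in absolute value by $a_{0,r}^2/(4\sqrt\alpha)$. By dominated convergence and Chebyshev's inequality, it converges in probability to
$$-\frac1{4\sqrt\alpha}\,\mathbb E\big[\chi(w)\mathbf 1_{\{\langle w,x\rangle>0\}}\big].$$
At $x^0$, this equals $-\sqrt\alpha/8$. At $x^\pm$, the indicator depends only on the sign of $w_2$ wherever $\chi\ne0$, so the limit is zero. Therefore
$$\mathrm{Loss}(W_*,X)\le\tfrac12\log2+\tfrac12\log\big(1+e^{-\sqrt\alpha/8}\big)+o(1)\le\log2-c\sqrt\delta+o(1).\qquad∎$$

So in the model of Section 2.1, even the linear bound of [14] needs an assumption on the activation or on the data.

## 6 RELATED WORKS

The closest results are the convergence theorems of BiFeat [15] and F²CGT [14]. Neither states a quadratic rate or a lower bound. Both concern wide networks near initialization, the regime developed in [3, 7, 10, 13] and, for graphs, in [6]. Kolomvaki et al. [11] study two-layer ReLU networks under Gaussian input masks and obtain an error floor linear in the noise level.

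That small centered input noise has a second-order effect on a smooth loss goes back at least to Bishop [1]. ZipML [21] corrects the bias of training on quantized samples through repeated quantization, with polynomial approximation for nonlinear losses.

Our extrapolation formula and the iterated Taylor expansion of its bias are taken from the bootstrap literature [9, 12]. In particular, Koltchinskii and Zhilova [12] obtain minimax rates for smooth functionals under Gaussian noise, with a similar split into a variance term and a high-order remainder. Their bound, applied to the whole feature matrix in Euclidean norm, involves the total noise of all $N$ nodes. Lemmas 4.2 and 4.3 give the graph-weighted, width-independent estimates that replace this by $V$ and $B_q$.

Weighting quantization errors by squared sensitivities is familiar from distributed functional quantization [17]. Maly and Veselovska [16] shape the error jointly across nodes for bandlimited graph data. Such joint encoders are outside our lower bounds.

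## 7 CONCLUSION

For wide, fixed-depth GNNs with smooth activations, trained near initialization, the expected cost of independent unbiased rounding is quadratic in the error. For smooth rectifiers, its worst-case order is $B_1$, to which only the first aggregation contributes cancellation. Dithering and extrapolation reduce the cost to $V/d+B_q$. For the same activations, this is optimal among node-wise codes whenever $B_q\le V/d$.

Our constants depend on the depth and the extrapolation order, and we have not optimized them. The upper bounds do not cover ReLU, attention, or biased quantizers. The optimal rate remains open on low-degree graphs at very low bit rates, where $B_q$ can dominate.
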